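# Short Proofs of the Error Bounds for Pseudo-MDPs

Claude

*Autonomous unpublished manuscript*

***Abstract*—Yao, Szepesvári, Pires and Zhang gave two theorems on the loss of a policy computed in a pseudo-MDP, a model whose transition kernel may be signed. We prove both with their original constants. The generic bound follows from one identity, which is the standard comparison of two maximizers. Our simplification concerns the bound in terms of the kernel error. The usual argument needs a perturbation estimate for optimal values and a separate estimate for greedy actions. We obtain both from one chain of three inequalities, which handles the two terms of the bound together. We also show in a few lines that optimal policies of a signed model satisfy the Bellman equation, although the model need not be monotone.**

## I. Introduction

A model-based agent plans in one system and acts in another, so one wants to know how much reward the mismatch costs. Yao et al. [1] answer this question for pseudo-MDPs. Their first main result, Theorem 1, bounds the loss by the errors made in evaluating two policies. Their Theorem 3 bounds it by the error of the kernel on a single function, and is obtained from a corollary of Theorem 1 by contraction arguments. The proofs are deferred to an extended version. We have seen neither those proofs nor their treatment in the thesis [2], so we compare with arguments published elsewhere. The simplest one we know for Theorem 3 shows that the optimal action-value functions of the two systems are close, and then applies the greedy-policy bound of Singh and Yee [3]. Grünewälder et al. [4] take this route for kernel embeddings, and Hardt and Recht [5] give a textbook version for ordinary MDPs.

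In this paper we observe that the two stages of that argument make the same comparison of actions, so it need only be made once. The result is a proof of Theorem 3 that invokes neither Theorem 1, nor a fixed-point perturbation lemma, nor the bound of [3]. The gain is modest, since the earlier argument is already elementary. We also prove Theorem 1 in a single display, but there we do not claim to be simpler than the folklore argument, which we merely write as an identity. Theorems and corollaries are numbered as in [1].

## II. Background and Notation

Let $\mathcal M=(\mathcal X,\mathcal A,(\mathcal P^a)_{a},(f^a)_{a})$ be an MDP with a measurable state space $\mathcal X$, a finite action set $\mathcal A$, probability kernels $\mathcal P^a$, measurable rewards $f^a$ and discount factor $\gamma\in[0,1)$. Policies are stationary, measurable and possibly randomized, and they form the set $\Pi_{\mathcal M}$. The value function of $\pi$ is $V^\pi$, and $V^*=\sup_\pi V^\pi$. Inequalities between functions are pointwise.

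Write $\mathcal P^aV(x)=\int V(x')\,\mathcal P^a(dx'|x)$ and $T^aV=f^a+\gamma\mathcal P^aV$. A policy in a superscript denotes an average over actions. For instance, $T^\pi V(x)=\sum_a\pi(x,a)\,T^aV(x)$.

When the rewards are bounded, $V^\pi$ and $V^*$ are bounded and measurable and satisfy the Bellman equations
$$V^\pi=T^\pi V^\pi,\qquad V^*=\max_a T^aV^*. \tag{1}$$
This classical fact (see, e.g., [6]) is the common starting point of all the arguments mentioned above. It is the only result on MDPs that we assume.

## III. Error Bounds for Pseudo-MDPs

A *pseudo-MDP* $\mathcal N=(\mathcal S,\mathcal A,(\mathcal Q^a)_a,(g^a)_a)$ consists of the same data as an MDP, with each $\mathcal Q^a(\cdot|s)$ allowed to be a signed measure. A policy $\beta\in\Pi_{\mathcal N}$ is evaluated by integrating the reward at time $t$ against the signed measure of the first $t$ transitions:
$$v^\beta=\sum_{t\ge0}\gamma^t(\mathcal Q^\beta)^t g^\beta. \tag{2}$$
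As in [1], these values are assumed to be finite. A measurable map $\phi:\mathcal X\to\mathcal S$ links the two systems. It turns $\beta$ into a policy of $\mathcal M$, the *pullback* $L(\beta)(x,a)=\beta(\phi(x),a)$.

### A. The Generic Bound

Fix a left inverse $l:\Pi_{\mathcal M}\to\Pi_{\mathcal N}$ of $L$. In [1], $\phi$ is assumed surjective in order to obtain such a map; we need only the relation $l(L(\beta))=\beta$.

**Definition 1 (Evaluation Error).** *Let $(\mathcal B(\mathcal X),\|\cdot\|)$ be a normed space of measurable functions on $\mathcal X$. For $\alpha\in\Pi_{\mathcal M}$, put*
$$e^\alpha=V^\alpha-v^{l(\alpha)}\circ\phi,\qquad \epsilon(\alpha)=\|e^\alpha\|.$$

For a distribution $\rho$ on $\mathcal X$, write
$$V_\rho=\int V\,d\rho,\qquad v_{\phi_*(\rho)}=\int v\circ\phi\,d\rho,\qquad K_\rho=\sup_{0\ne V\in\mathcal B(\mathcal X)}\frac{\int|V|\,d\rho}{\|V\|}.$$
The quantities in the next statement are understood to be defined and finite. The rewards need not be bounded.

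**Theorem 1.** *Suppose that $\alpha^*$ maximizes $V^\alpha_\rho$ over $\Pi_{\mathcal M}$ and that $\beta^*$ maximizes $v^\beta_{\phi_*(\rho)}$ over $\Pi_{\mathcal N}$. Then $\alpha_L^*=L(\beta^*)$ satisfies*
$$0\le V_\rho^{\alpha^*}-V_\rho^{\alpha_L^*}\le K_\rho\big(\epsilon(\alpha^*)+\epsilon(\alpha_L^*)\big).$$

*Proof.* Since $l(\alpha^*_L)=\beta^*$,
$$\Big(V_\rho^{\alpha^*}-V_\rho^{\alpha_L^*}\Big)+\Big(v^{\beta^*}_{\phi_*(\rho)}-v^{l(\alpha^*)}_{\phi_*(\rho)}\Big)=\int\big(e^{\alpha^*}-e^{\alpha_L^*}\big)\,d\rho\le K_\rho\big(\epsilon(\alpha^*)+\epsilon(\alpha_L^*)\big).$$
Both brackets on the left are nonnegative, by the choice of $\alpha^*$ and $\beta^*$. ∎

This is the comparison used for empirical risk minimization [7, Lemma 8.2], and it is routine for MDPs as well [8, Section 3.5].

For the supremum norm we have $K_\rho\le1$. Letting $\rho$ range over the point masses gives the uniform version.

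**Corollary 2.** *Let $\|\cdot\|=\|\cdot\|_\infty$. If $\alpha^*$ and $\beta^*$ maximize the value at every state of $\mathcal M$ and $\mathcal N$, respectively, then $\|V^{\alpha_L^*}-V^*\|_\infty\le\epsilon(\alpha^*)+\epsilon(\alpha_L^*)$.*

### B. The Kernel Error Bound

Now let $\phi$ be the identity and let $\mathcal N=(\mathcal X,\mathcal A,(\hat{\mathcal P}^a)_a,(f^a)_a)$, so that only the kernel is approximated.

**Assumption A1** Every $\hat{\mathcal P}^a(\cdot|x)$ has total variation norm at most $1$, and the rewards are bounded.

The first condition is the hypothesis $\max_a\|\hat{\mathcal P}^a\|_1\le1$ of [1]. The second is the usual convention for contraction arguments in the supremum norm. It is unstated in [1] and explicit in the sequel [9]. Example 3 shows that the theorem is false if it is simply omitted.

Put $\hat T^aV=f^a+\gamma\hat{\mathcal P}^aV$. Under A1, none of the kernels increases the supremum norm. Hence the affine maps $T^\pi$ and $\hat T^\pi$ are $\gamma$-Lipschitz in that norm, and the series (2) converges to the unique bounded solution of $v^\pi=\hat T^\pi v^\pi$.

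Optimality in a signed model can be understood in two ways, and we cover both.

**Definition 2 (Optimal Policies).** *A policy $\beta$ of $\mathcal N$ is* value-optimal *if $v^\beta\ge v^\pi$ for every policy $\pi$. It is* Bellman-optimal *if $v^\beta=\max_a\hat T^av^\beta$. In either case we write $v^*=v^\beta$.*

The first notion is the one in Corollary 2. The second describes the policies obtained by solving the Bellman equation of the model and acting greedily, as in [9]. The customary proof that the first implies the second uses the monotonicity of $\hat T^\pi$, which can fail for signed kernels. Monotonicity turns out to be unnecessary.

**Lemma.** *Under A1, every value-optimal policy $\beta$ is Bellman-optimal.*

*Proof.* Let $\pi$ choose at each $x$ the first action that maximizes $\hat T^av^\beta(x)$. This policy is measurable because $\mathcal A$ is finite. Since $v^\beta=\hat T^\beta v^\beta\le\hat T^\pi v^\beta$,
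$$0\le v^\beta-v^\pi\le\hat T^\pi v^\beta-\hat T^\pi v^\pi\le\gamma\|v^\beta-v^\pi\|_\infty .$$
Thus $v^\beta=v^\pi$, and so $v^\beta=\hat T^\pi v^\beta=\max_a\hat T^av^\beta$. ∎

Write $\|(\hat{\mathcal P}-\mathcal P)V\|_\infty=\max_a\|(\hat{\mathcal P}^a-\mathcal P^a)V\|_\infty$.

**Theorem 3.** *Assume A1, and let $\beta$ be optimal for $\mathcal N$ in either sense. Then*
$$\|V^\beta-V^*\|_\infty\le\frac{2\gamma}{(1-\gamma)^2}\min\Big\{\|(\hat{\mathcal P}-\mathcal P)V^*\|_\infty,\ \|(\hat{\mathcal P}-\mathcal P)v^*\|_\infty\Big\}.$$

*Proof.* Let $\eta$ be the minimum in the statement, and set $c=\gamma\big(\eta+\|v^*-V^*\|_\infty\big)<\infty$. From
$$\hat{\mathcal P}^av^*-\mathcal P^aV^*=(\hat{\mathcal P}^a-\mathcal P^a)V^*+\hat{\mathcal P}^a(v^*-V^*)=(\hat{\mathcal P}^a-\mathcal P^a)v^*+\mathcal P^a(v^*-V^*)$$
we get $|\hat T^av^*-T^aV^*|\le c$ for every $a$. Therefore
$$V^*-c\ \le\ v^*\ \le\ T^\beta V^*+c\ \le\ V^*+c. \tag{3}$$
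The first inequality follows by maximizing over $a$, since $V^*=\max_aT^aV^*$ and $v^*=\max_a\hat T^av^*$. The second follows by averaging over $a$ under $\beta$, since $v^*=\hat T^\beta v^*$. The third holds because an average is at most a maximum.

By (3), $\|v^*-V^*\|_\infty\le c$. Hence $c\le\gamma(\eta+c)$, that is, $c\le\gamma\eta/(1-\gamma)$. Also by (3), $V^*\le T^\beta V^*+2c$. Subtracting $V^\beta=T^\beta V^\beta$ gives
$$0\le V^*-V^\beta\le\gamma\|V^*-V^\beta\|_\infty+2c .$$
Thus $\|V^*-V^\beta\|_\infty\le2c/(1-\gamma)\le2\gamma\eta/(1-\gamma)^2$. ∎

To see what is saved, consider the argument of [4], [5]. Starting from the Bellman equations of both systems, it takes four steps:

1. Compare maxima over actions, to show that the optimality operator of the model is a contraction.
2. Deduce that its fixed point is close to the true one.
3. Compare actions again, to show that a greedy action is nearly optimal.
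4. Accumulate the loss over time.

Steps 3 and 4 make up the bound of [3]. The term with $v^*$ comes from repeating steps 1 and 2 with the two systems exchanged.

In our proof, (3) does the work of both step 1 and step 3. The quantity $T^\beta V^*$, through which the upper bound on $v^*$ passes, is exactly the one that measures the one-step loss of $\beta$. Step 2 reduces to the scalar inequality $c\le\gamma(\eta+c)$, which already contains both terms of the minimum. Step 4 is unchanged and is due to [3]. The Lemma is no extra cost of our route, since the earlier argument also needs it in order to apply to value-optimal policies of a signed model.

Bounds of this kind go back to Whitt [10]. Pires and Szepesvári [9] extend them to factored linear models and weighted norms. For probability kernels, Bozkurt et al. [11, Theorem 2] obtain both terms in weighted norms from separate policy-error and value-error lemmas. They also get the smaller factor $2\gamma/(1-\gamma)$ for the term with $v^*$. We do not reprove these refinements, and we claim no new bound.

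Finally, let $(\mathcal F,\|\cdot\|_{\mathcal F})$ be a normed space of measurable functions, and let $\epsilon(\mathcal F)$ be the supremum of $\|(\hat{\mathcal P}-\mathcal P)V\|_\infty$ over its unit sphere. As in [1], splitting $V^*=(V^*-V)+V$ with $V\in\mathcal F$ gives
$$\|(\hat{\mathcal P}-\mathcal P)V^*\|_\infty\le2\|V^*-V\|_\infty+\epsilon(\mathcal F)\|V\|_{\mathcal F},$$
which yields the remaining bound of that paper.

**Corollary 4.** *In the setting of Theorem 3,*
$$\|V^\beta-V^*\|_\infty\le\frac{2\gamma}{(1-\gamma)^2}\inf_{V\in\mathcal F}\Big\{2\|V^*-V\|_\infty+\epsilon(\mathcal F)\|V\|_{\mathcal F}\Big\}.$$

## IV. Examples

The following examples explain the formulation of Theorem 3. They are not used in the proofs. Throughout, $0<\gamma<1$ and $\mathcal A=\{0,1\}$.

**Example 1 (The Two Notions of Optimality Differ).** Let $\mathcal X=\{1,2\}$, with rewards $f^a(1)=0$ and $f^a(2)=a$. Let $\hat{\mathcal P}^a(\cdot|1)=-\delta_2$ and $\hat{\mathcal P}^a(\cdot|2)=0$, where $\delta_2$ is the point mass at $2$. Then $v^\pi(2)=\pi(2,1)$ and $v^\pi(1)=-\gamma\,\pi(2,1)$, so no policy is value-optimal and Corollary 2 does not apply. The policy that always takes action $1$ is Bellman-optimal, so Theorem 3 still covers it.

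**Example 2 (The Constant Is Attained).** Let $\mathcal X=\{-1,0,1\}$, with $f^a(\pm1)=\pm1$ and $f^a(0)=-2\gamma a/(1-\gamma)$. In $\mathcal M$ every transition leads to $0$, so $V^*(x)=x$. In $\mathcal N$ the states $\pm1$ are absorbing, and action $a$ leads from $0$ to $2a-1$. Then $\|(\hat{\mathcal P}-\mathcal P)V^*\|_\infty=1$.

In $\mathcal N$, both actions at $0$ have value $-\gamma/(1-\gamma)$, so every policy is optimal there. In $\mathcal M$, always taking action $1$ loses exactly $2\gamma/(1-\gamma)^2$ from state $0$. The tightness of closely related bounds was shown in [9].

**Example 3 (Unbounded Rewards).** Take states $x_n,y_n$ for $n\ge0$, and a state $z$. The reward is $\gamma^{-n}$ at $y_n$ and zero elsewhere. Both systems send $y_n$ and $z$ to $z$. The MDP sends $x_n$ to $y_{n+1}$, while the model sends $x_n$ to $x_{n+1}$. These rules hold for both actions, with one exception: in both systems, action $1$ at $x_0$ pays $1/2$ and leads to $z$.

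All values are finite, and $V^*(x_n)=V^*(y_n)=\gamma^{-n}$. Hence $(\hat{\mathcal P}-\mathcal P)V^*=0$, and the bound of Theorem 3 would be zero. However, action $0$ at $x_0$ is worth nothing in the model. An optimal policy of the model therefore takes action $1$ and loses $1/2$ in $\mathcal M$.

## V. Conclusion

We have proved the two theorems and two corollaries of [1] with their original constants. The generic bound is the standard comparison of two maximizers and leaves little to simplify. The kernel error bound follows from the chain (3), which controls both the distance between the optimal values and the one-step loss of the model's policy. The proof applies to signed kernels, to randomized policies and to both notions of optimality.
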